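# Least Favorable Dependence for Fixed-smoothing Uniform Inference in Quantile Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under fixed smoothing, the limit law of the Sup-t statistic in time-series quantile regression depends on an unknown covariance kernel. We find its worst case over a nonparametric class of positively dependent scores, provided the critical value $c$ and the largest smoothing weight $\lambda_*$ satisfy $c^2\lambda_*\le1$. With $K$ series terms, this condition is $c^2\le K$. Serial independence then maximizes the limiting one-sided rejection probability, and the i.i.d. two-sided 5% critical value has asymptotic size below 5.07%. The result rests on a Slepian inequality for separately studentized statistics, which holds for all correlation matrices if and only if $c^2\lambda_*\le1$. For periodogram estimators on a finite quantile grid, we also find the worst case in a Gaussian limit that retains smoothing bias. This requires positive dependence in both time directions and a bound on the persistence of each score. In that Gaussian model we derive the weights and bandwidth that asymptotically minimize band width at white noise, subject to worst-case coverage.

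## 1 Introduction

Fixed-smoothing methods are used for heteroskedasticity and autocorrelation robust (HAR) inference because they account for the randomness of the variance estimator and still lead to critical values free of nuisance parameters (Kiefer and Vogelsang, 2005; Müller, 2007). In quantile regression (QR), both properties hold at a single quantile level.

Chen, Galvao, Rho, Vogelsang and Yoon (2026), henceforth CGRVY, show that the second property is lost for uniform inference. Their Sup-t limit depends on the long-run covariance between quantile scores. They simulate it from a second, consistent estimator of that covariance. They also offer their bandwidth rules only as guidelines, because existing optimality theory needs a pivotal limit. This leaves two questions. Is there a valid critical value that needs no estimate of the long-run kernel? And how much smoothing is best for a uniform band?

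This paper answers both questions for positively dependent scores, in the sense of Assumption 2 below. A leading case is a location-scale regression whose errors are independent of the regressors and stochastically increasing in their own lags, with a sign condition on the regressor autocovariances. The simulation design of CGRVY is an example. In such models, serial dependence can only raise the correlation between estimates at different quantiles.

The main difficulty is to turn that fact into a statement about size. Each t-statistic has its own random denominator, and raising a correlation can make the maximum more likely to exceed a critical value $c$. Theorem 3.1 shows that this is impossible exactly when $c^2\lambda_*\le1$, where $\lambda_*$ is the largest weight in the variance estimator. Under that restriction we obtain three results.

1. White noise is least favorable for the one-sided Sup-t limit, on a grid or on an interval of quantiles (Theorem 3.2). The resulting equal-tailed two-sided test has worst-case limiting size between $\alpha-\alpha^2/4$ and $\alpha$ (Proposition 4.1).
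2. The worst case can also be found with smoothing bias retained (Theorem 3.3). Suppose the dependence is positive in both time directions and no score is more persistent than a given AR(1). For periodogram estimators on a finite grid, a least favorable process is then the chain that either repeats its last observation or draws a new one.
3. In the Gaussian model of Theorem 3.3, the quadratic spectral window is asymptotically optimal for uniform bands, with an explicit bandwidth (Proposition 4.2).

When $c^2\lambda_*>1$, we obtain only an upper bound on size, which we do not claim to be sharp.

The paper draws on three strands of the literature. The first is Gaussian comparison. Slepian (1962) treats known variances, and Das Gupta et al. (1972) treat elliptical laws, which allow a common denominator. Šidák (1971) studies two-sided statistics with separate denominators under special correlation structures. Our sufficiency argument is an instance of the min-max comparison of Gordon (1985), proved by the interpolation of Kahane (1986). We add the application to studentized statistics, the converse, and an inequality for quantile spectra that verifies Gordon's condition at every frequency.

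The second strand is HAR inference with worst-case size control (Müller, 2014; Pötscher and Preinerstorfer, 2018; Dou, 2024) and optimal smoothing (Andrews, 1991; Lazarus, Lewis and Stock, 2021). We take from it the idea of bounding persistence. That work concerns a single t or Wald statistic, whereas the Sup-t problem involves the cross-spectrum of every pair of quantile scores. The repeat-or-redraw chain is also the comparison chain in the Hoeffding inequality of León and Perron (2004).

The third strand is simultaneous inference. Critical values based on the Brownian bridge are standard in QR with independent or martingale difference scores (Koenker and Machado, 1999; Qu, 2008). We give conditions under which their fixed-smoothing versions remain valid with serially correlated scores. Rotation and sign-change tests (Langsrud, 2005; Canay, Romano and Shaikh, 2017) remove nuisance parameters in another way, through data-dependent critical values. They rely on symmetries that smoothing bias generally destroys.

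Section 2 states the model and assumptions. Section 3 gives the comparison theorems, and Section 4 applies them to confidence bands and bandwidth choice. Section 5 concludes. Proofs are in the Appendix.

## 2 Econometric Model

Let $\mathcal T\subset(0,1)$ be a finite set or a compact interval, and let $Q_{y_t}(\tau\mid x_t)=x_t'\beta_0(\tau)$ for $\tau\in\mathcal T$. Write

$$
z_t(\tau)=x_t\big(\tau-I\{y_t\le x_t'\beta_0(\tau)\}\big),\qquad D(\tau)=E\big[f(x_t'\beta_0(\tau)\mid x_t)\,x_tx_t'\big].
$$

Let $\widehat\beta(\tau)$ be the QR estimator, and let $\widehat\Lambda(\tau)$ estimate the long-run variance of $z_t(\tau)$. For a fixed nonzero row vector $R$, inference on $R\beta_0(\tau)$ uses

$$
t_T(\tau)=\frac{\sqrt T\,R\big(\widehat\beta(\tau)-\beta_0(\tau)\big)}{\big(R\widehat D(\tau)^{-1}\widehat\Lambda(\tau)\widehat D(\tau)^{-1}R'\big)^{1/2}}. \tag{1}
$$

Let $s_t(\tau)$ be $RD(\tau)^{-1}z_t(\tau)$ divided by its standard deviation. Define

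$$
\gamma_h(u,v)=E[s_0(u)s_h(v)],\qquad g(u,v;\omega)=\sum_{h\in\mathbb Z}\gamma_h(u,v)e^{ih\omega},\qquad g_u(\omega)=g(u,u;\omega),
$$

and, when the denominator is positive,

$$
C_\omega(u,v)=\frac{g(u,v;\omega)}{\sqrt{g_u(\omega)g_v(\omega)}}.
$$

These are regression versions of the quantile spectra of Kley et al. (2016). The kernel $C_0$ is the long-run correlation across quantiles. Under i.i.d. sampling it equals $\gamma_0$.

**Assumption 1.**

(i) $(y_t,x_t')'$ is strictly stationary and geometrically $\beta$-mixing, $E\|x_t\|^4<\infty$, and $f(y\mid x)\le\bar f$.

(ii) For each $\tau$, $D(\tau)$ is positive definite, $\widehat D(\tau)\to_pD(\tau)$, and
$$\sqrt T\big(\widehat\beta(\tau)-\beta_0(\tau)\big)=D(\tau)^{-1}T^{-1/2}\sum_{t=1}^T z_t(\tau)+o_p(1).$$

(iii) $g_\tau(0)>0$ for each $\tau$.

Part (i) makes the sequence $\gamma_h$ absolutely summable. The next assumption is our notion of positive dependence.

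**Assumption 2.** For all $u,v\in\mathcal T$, we have $\gamma_0(u,v)\ge0$, and the inequality

$$
\gamma_h(u,v)\ge\gamma_0(u,v)\,\gamma_h(v,v) \tag{2}
$$

holds (i) for all $h\ge1$, and (ii) for all $h\le-1$.

Inequality (2) says that $s_0(u)$ has nonnegative partial covariance with $s_h(v)$, controlling for $s_0(v)$. It is a sign restriction on a partial cross-quantilogram in the sense of Han et al. (2016). Martingale difference scores satisfy it with equality. The next result derives it from the positive regression dependence of Lehmann (1966).

**Proposition 2.1.** Let $y_t=x_t'\theta+(x_t'\delta)\varepsilon_t$ with $x_t'\delta>0$, and let Assumption 1 hold. Suppose $\{\varepsilon_t\}$ is independent of $\{x_t\}$. Put $J=E[x_tx_t'/(x_t'\delta)]$ and $w_t=RJ^{-1}x_t$, and suppose $E[w_0w_h]\ge0$ for all $h$. Then

$$
\gamma_0(u,v)=\sqrt{\frac{u(1-v)}{v(1-u)}},\qquad u\le v. \tag{3}
$$

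Moreover, (2) holds at every lag $h$ for which $\Pr(\varepsilon_h\le y\mid\varepsilon_0=e)$ is nonincreasing in $e$ for each $y$.

**Remark 2.1.** The last condition holds for all $h\ge1$ when the errors form a stochastically monotone Markov chain, because monotone transition kernels are closed under composition. This includes an AR(1) with a nonnegative coefficient, whatever the innovation law. It holds for all $h$ if the chain is also reversible. It also holds for all $h$ when the errors are an increasing transformation of a Gaussian process with nonnegative autocorrelations.

## 3 Uniform Fixed-Smoothing Comparison Theory

Let $\lambda=(\lambda_k)$ be nonnegative summable weights, not all zero, and let $\lambda_*=\max_k\lambda_k$. Given a correlation kernel $C$, let $Z,W_1,W_2,\dots$ be independent centered Gaussian processes with covariance $C$. For $c>0$ define

$$
t^{C,\lambda}(\tau)=\frac{Z(\tau)}{\big(\sum_k\lambda_kW_k(\tau)^2\big)^{1/2}},\qquad p(c;C,\lambda)=\Pr\Big(\sup_\tau t^{C,\lambda}(\tau)\ge c\Big).
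$$

On an interval, the supremum is taken over a fixed countable dense subset. This makes no difference for continuous processes.

Under the conditions of their Proposition 3.1, CGRVY derive the fixed-smoothing limit of (1). For series estimators and positive semidefinite kernels, their result can be written as

$$
t_T\Rightarrow t^{C_0,\lambda}\quad\text{in }\ell^\infty(\mathcal T). \tag{4}
$$

A series estimator has $K$ weights equal to $1/K$. For a kernel $\mathcal K$ with bandwidth $bT$, the weights are the eigenvalues of the doubly centered version of $\mathcal K((r-s)/b)$ on $L^2[0,1]$ (Sun, 2014). Young's inequality gives $\lambda_*\le b\int|\mathcal K|$, so $\lambda_*\le b$ for the Bartlett kernel.

The first theorem determines when more correlation means fewer rejections.

**Theorem 3.1.** Fix $\lambda$ and $c>0$. The following are equivalent.

(a) $c^2\lambda_*\le1$.

(b) $p(c;C,\lambda)\le p(c;C',\lambda)$ for all correlation kernels $C,C'$ on a finite or countable set with $C\ge C'$ pointwise.

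The second theorem identifies the least favorable process for the limit (4). Write $\lambda\wedge c^{-2}$ for the weights $\min(\lambda_k,c^{-2})$.

**Theorem 3.2.** Under Assumptions 1 and 2(i), $C_0\ge\gamma_0$ pointwise, and for every $c>0$,

$$
p(c;C_0,\lambda)\le p(c;\gamma_0,\lambda\wedge c^{-2}).
$$

If $c^2\lambda_*\le1$, the bound is $p(c;\gamma_0,\lambda)$, and it is attained under i.i.d. sampling.

**Remark 3.1.** Positive quadrant dependence cannot replace Assumption 2. Take an intercept-only model and distinct levels $\tau_1,\dots,\tau_m$. Choose smooth functions $b_i\ge0$ with disjoint supports in $(0,1)$, $|b_i'|\le1/2$, and $b_i(\tau_i)=\eta>0$. Let $\{\xi_{it}\}_t$, $i\le m$, be independent symmetric $\pm1$ Markov chains with autocorrelation $\rho^{|h|}$. Given these chains, draw the $y_t$ independently with distribution functions $u+\sum_i\xi_{it}b_i(u)$ on $[0,1]$.

For $h\ne0$, the indicators $I\{y_0\le u\}$ and $I\{y_h\le v\}$ have covariance $\rho^{|h|}\sum_ib_i(u)b_i(v)\ge0$. Their long-run covariance on the grid is

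$$
\tau_i\wedge\tau_j-\tau_i\tau_j+\frac{2\rho\eta^2}{1-\rho}I\{i=j\}.
$$

As $\rho\to1$, the $m$ limiting t-statistics become independent. Since $m$ is arbitrary, every finite critical value has worst-case limiting size one on an interval.

The limit (4) treats the spectrum as flat over the frequencies that the estimator uses. It therefore omits the smoothing bias that causes over-rejection in persistent data. We retain that bias by allowing the frequencies to have nonzero limits.

Fix weights $\mu_1,\dots,\mu_n\ge0$ that sum to one. Let $\omega_{1T},\dots,\omega_{nT}\in(0,\pi)$ be distinct multiples of $2\pi/T$ with $\omega_{kT}\to\omega_k\in[0,\pi)$. Consider the periodogram estimator

$$
\widehat\Lambda(\tau)=\sum_{k=1}^n\mu_k\operatorname{Re}\big[\widehat d_k(\tau)\widehat d_k(\tau)^*\big],\qquad \widehat d_k(\tau)=T^{-1/2}\sum_{t=1}^T\widehat z_t(\tau)e^{-it\omega_{kT}}, \tag{5}
$$

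where $\widehat z_t(\tau)$ is the score evaluated at $\widehat\beta(\tau)$. With equal weights and $\omega_{kT}=2\pi k/T$, this is the series estimator with $K=2n$ Fourier terms.

**Assumption 3.** There are known numbers $r_k\in(0,1]$ such that $g_\tau(\omega_k)\ge r_k\,g_\tau(0)$ for all $\tau$ and $k$.

This assumption restricts each score separately. The AR(1) benchmark with coefficient $\rho\in[0,1)$ is

$$
r_k=\frac{1}{1+4\varpi\sin^2(\omega_k/2)},\qquad \varpi=\frac{\rho}{(1-\rho)^2}. \tag{6}
$$

Since (6) decreases in $\rho$, it is a valid bound whenever each sequence $\gamma_h(\tau,\tau)$ is a mixture of sequences $a^{|h|}$ with $0\le a\le\rho$. By Mehler's formula, this holds for the slope in the simulation design of CGRVY, with $\rho$ equal to the product of their two autoregressive coefficients.

**Proposition 3.1.** Let $\mathcal T$ be finite, let Assumptions 1 and 3 hold, and use (5). Then, jointly over $\mathcal T$,

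$$
t_T(\tau)\to_d t^\infty(\tau)=\frac{Z(\tau)}{\big(\sum_k\mu_k|\zeta_k(\tau)|^2\big)^{1/2}}. \tag{7}
$$

Here $Z,\zeta_1,\dots,\zeta_n$ are independent and centered. The vector $Z$ is real Gaussian with covariance $g(u,v;0)$, and $\zeta_k$ is circular complex Gaussian with $E[\zeta_k(u)\overline{\zeta_k(v)}]=g(u,v;\omega_k)$.

The law of (7) depends on $n+1$ unknown cross-spectral matrices. The next theorem bounds its upper tail using only $\gamma_0$ and the numbers $r_k$.

**Theorem 3.3.** Let $\mathcal T$ be finite, and let Assumptions 1, 2(i), 2(ii) and 3 hold. Let $\lambda^r$ be the list in which each weight $\mu_kr_k/2$ appears twice. If $c^2\max_k\mu_k\le2$, then

$$
\Pr\Big(\max_\tau t^\infty(\tau)\ge c\Big)\le p(c;\gamma_0,\lambda^r). \tag{8}
$$

For the benchmark (6), equality holds when $\gamma_h=\rho^{|h|}\gamma_0$. These are the score correlations of the chain that repeats $(y_{t-1},x_{t-1})$ with probability $\rho$ and otherwise makes an independent draw from the stationary law.

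With equal weights, the restriction on $c$ is again $c^2\le K$.

**Remark 3.2.** At this least favorable process, $C_0=\gamma_0$. A critical value simulated from (4) with the true long-run kernel is therefore the i.i.d. critical value. It over-rejects in (7) whenever some $r_k<1$ has positive weight. Knowledge of the long-run kernel alone does not protect against smoothing bias.

## 4 HAR Inference in QR

### 4.1 Uniform and Simultaneous Confidence Bands

The Sup-t band is $R\widehat\beta(\tau)$ plus or minus $c$ standard errors. It fails to cover when $\sup_\tau|t_T(\tau)|>c$.

**Proposition 4.1.** Consider either of the following settings.

(A) Assumptions 1 and 2(i) hold, (4) holds with a continuous limit, and $c^2\lambda_*\le1$.

(B) The conditions of Theorem 3.3 hold, (5) is used, and $\lambda=\lambda^r$.

Let $p_0=p(c;\gamma_0,\lambda)$. Then

$$
\limsup_{T\to\infty}\Pr\Big(\sup_\tau|t_T(\tau)|>c\Big)\le2p_0,\qquad \Pr\Big(\sup_\tau|t^{\gamma_0,\lambda}(\tau)|\ge c\Big)\ge2p_0-p_0^2.
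$$

Choosing $p_0=\alpha/2$ gives asymptotic coverage of at least $1-\alpha$. The reference process then has non-coverage of at least $\alpha-\alpha^2/4$, so little is lost by treating the two sides separately.

If $c$ is instead the two-sided level-$\alpha$ critical value of the reference process, then $2p_0-p_0^2\le\alpha$. The asymptotic size is at most $2(1-\sqrt{1-\alpha})$, which is below $0.0507$ at $\alpha=0.05$.

In the model of Proposition 2.1, $\gamma_0$ is the known kernel (3), so $c$ can be computed before seeing the data.

**Algorithm 1.**

1. Draw independent Brownian bridges $B_0,B_1,\dots$ on $[0,1]$.
2. Compute $\sup_{\tau\in\mathcal T}B_0(\tau)/(\sum_{k\ge1}\lambda_kB_k(\tau)^2)^{1/2}$. Use $\lambda=\lambda^r$ to allow for smoothing bias.
3. Repeat, and let $c$ be the $1-\alpha/2$ quantile.
4. Check the restriction on $c$ in Proposition 4.1.

**Remark 4.1.** For series estimators in setting (A), the restriction allows exponentially many grid points. The probability $\Pr(t_K\ge\sqrt K)$ is the probability that one coordinate of a uniform point on the unit sphere in $\mathbb R^{K+1}$ exceeds $2^{-1/2}$. Hence

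$$
\Pr(t_K\ge\sqrt K)\le\sqrt{\frac K{2\pi}}\int_{2^{-1/2}}^1\sqrt2\,x(1-x^2)^{K/2-1}dx=\frac{2^{-K/2}}{\sqrt{\pi K}}.
$$

By the union bound, Step 4 succeeds on any grid with at most $(\alpha/2)\sqrt{\pi K}\,2^{K/2}$ points. At $\alpha=0.05$ this allows 21 points when $K=14$ and 202 points when $K=20$. It covers every pair of grid size and median $K$ in the Sup-t table of CGRVY. Their empirical application, with $b=0.2$, has $c^2\lambda_*>1$, so only the capped bound of Theorem 3.2 is available at that bandwidth.

### 4.2 Optimal Weights and Bandwidth

We choose the smoothing within the Gaussian model (7), evaluated at the actual frequencies $\omega_k=2\pi k/T$, $1\le k<T/2$. The result concerns that model. It is not an Edgeworth expansion for the QR estimator.

Let $\mathcal T=\{\tau_1,\dots,\tau_m\}$, and suppose the matrix with entries $\gamma_{ij}=\gamma_0(\tau_i,\tau_j)\ge0$ is nonsingular. Fix a one-sided level $\alpha<1/2$ and the benchmark (6) with $0<\rho<1$. Let $c(\mu)$ be the smallest critical value whose one-sided size in (7) is at most $\alpha$ for all score correlations that have this $\gamma_0$ and satisfy Assumptions 2 and 3.

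Let $\Psi$ be the distribution function of $N(0,(\gamma_{ij}))$, and let $z$ solve $\Psi(z,\dots,z)=1-\alpha$. Under white noise, the relative excess in expected width over the band with known variances is

$$
L(\mu)=\frac{c(\mu)}z\,E\Big(\sum_k\mu_k|\zeta_k(\tau_1)|^2\Big)^{1/2}-1.
$$

With subscripts denoting derivatives of $\Psi$ at $(z,\dots,z)$, define

$$
\Theta=z^2+z\,\frac{\sum_{i\ne j}\gamma_{ij}(1-\gamma_{ij})\Psi_{ij}}{\sum_i\Psi_i}\ \ge\ z^2.
$$

**Proposition 4.2.** Consider sequences of weights with $v=\sum_k\mu_k^2\to0$ and $\bar r=\sum_k\mu_kr_k\to1$ as $T\to\infty$. Then

$$
L(\mu)=(1+o(1))\Big(\frac{1-\bar r}2+\frac{\Theta v}8\Big). \tag{9}
$$

Among these sequences, the smallest asymptotic value of $L$ is $9\Theta/(40n_T)$, where

$$
n_T=\Big(\frac{3\Theta T^2}{16\pi^2\varpi}\Big)^{1/3}.
$$

It is attained by $\mu_k\propto(1-k^2/n_T^2)_+$.

These weights form the spectral window of the quadratic spectral kernel. For one quantile, $\Theta$ is the square of the pointwise normal critical value. A uniform band has a larger $\Theta$, so it should use more frequencies than a pointwise interval.

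## 5 Conclusion

For positively dependent scores and $c^2\lambda_*\le1$, the one-sided Sup-t limit has an explicit worst case. It is white noise in the usual fixed-smoothing limit. Under the stronger conditions of Theorem 3.3 and an AR(1) persistence bound, it is a repeat-or-redraw chain. In location-scale models this gives critical values that require no estimate of dependence across quantiles.

Theorem 3.1 shows that the restriction on $c$ is necessary for a comparison of arbitrary ordered kernels. We do not know whether it can be removed for the narrower class in Proposition 2.1. The results also do not cover Sup-Wald tests, or dependence that violates (2), as unmodeled volatility clustering can.

## A Appendix: Proofs of Theorems and Propositions

**Proof of Proposition 2.1.** Let $F$ and $f_\varepsilon$ be the distribution function and density of $\varepsilon_t$, and let $U_t=F(\varepsilon_t)$. Since $D(\tau)=f_\varepsilon(F^{-1}(\tau))J$, the score $s_t(\tau)$ is a positive multiple of $w_t(\tau-I\{U_t\le\tau\})$. By independence,

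$$
\gamma_h(u,v)=\frac{E[w_0w_h]}{E[w_0^2]}\cdot\frac{H_h(u,v)}{\sqrt{u(1-u)v(1-v)}},\qquad H_h(u,v)=\Pr(U_0\le u,U_h\le v)-uv.
$$

Taking $h=0$ gives (3). Next,

$$
H_h(u,v)=\int_0^u\big[\Pr(U_h\le v\mid U_0=a)-v\big]\,da
$$

is concave in $u$ and vanishes at $u=0$ and $u=1$. Therefore

$$
H_h(u,v)\ge\frac uvH_h(v,v)\quad(u\le v),\qquad H_h(u,v)\ge\frac{1-u}{1-v}H_h(v,v)\quad(u\ge v).
$$

Dividing by $\sqrt{u(1-u)v(1-v)}$ and using $E[w_0w_h]\ge0$ gives (2) in both cases. ∎

The next lemma is the form of Gordon's inequality that we need.

**Lemma A.1.** Let $X_i=(Z_i,V_i)$ and $X_i^0=(Z_i^0,V_i^0)$, $i\le m$, be two centered jointly Gaussian families in $\mathbb R\times\mathbb R^d$. Suppose $Z$ is independent of $V$, $Z^0$ is independent of $V^0$, and $X_i$ has the same law as $X_i^0$ for each $i$. Suppose also that, for $i\ne j$,

$$
\big\|E[V_iV_j']-E[V_i^0V_j^{0\prime}]\big\|_{\rm op}\le E[Z_iZ_j]-E[Z_i^0Z_j^0]. \tag{10}
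$$

Then $\Pr(Z_i\le\|V_i\|\text{ for all }i)\ge\Pr(Z_i^0\le\|V_i^0\|\text{ for all }i)$.

*Proof.* Let $\chi$ be smooth and nonincreasing, equal to one on $(-\infty,0]$ and zero on $[\epsilon,\infty)$. Put

$$
\ell(z,v)=z-(\|v\|^2+\epsilon^2)^{1/2},\qquad G(x)=\prod_i\chi(\ell(x_i)).
$$

Take the two families independent and set $X(a)=\sqrt a\,X+\sqrt{1-a}\,X^0$. Let $M_{ij}$ be the matrix on the left of (10), and let $d_{ij}$ be the right side. The gradient of $\ell$ at $X_i(a)$ has the form $(1,-u_i)$ with $\|u_i\|\le1$.

The diagonal covariance blocks of the two families agree. Gaussian integration by parts therefore gives

$$
\frac d{da}E\,G(X(a))=\sum_{i<j}E\Big[\chi'(\ell_i)\chi'(\ell_j)\,(d_{ij}+u_i'M_{ij}u_j)\prod_{l\ne i,j}\chi(\ell_l)\Big],
$$

where $\ell_i=\ell(X_i(a))$. Every term is nonnegative by (10), so $E\,G(X)\ge E\,G(X^0)$. As $\epsilon\to0$, $\chi(\ell(z,v))\to I\{z\le\|v\|\}$ pointwise. Bounded convergence completes the proof. ∎

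**Proof of Theorem 3.1.** *(a) implies (b).* First take a finite index set and finitely many weights. Apply Lemma A.1 with $V_i=c(\sqrt{\lambda_k}W_k(\tau_i))_k$, using $C$ for the first family and $C'$ for the second. The left side of (10) is $c^2\lambda_*$ times the right side. Thus

$$
\Pr\big(\sup t^{C,\lambda}>c\big)\le\Pr\big(\sup t^{C',\lambda}>c\big).
$$

Each t-statistic has a continuous law, so truncation extends this inequality to infinitely many weights. Increasing finite subsets extend it to a countable index set. Applying it at $c'<c$ and letting $c'\uparrow c$ gives (b).

*(b) implies (a).* Write $N(w)=c(\sum_k\lambda_kw_k^2)^{1/2}$ and $\kappa=c\sqrt{\lambda_*}$. Let $X_i=(Z_i,W_i)$, $i=1,2$, be standard Gaussian sequences whose corresponding coordinates have correlation $\varrho$. For $d>0$ define

$$
P_d(\varrho)=\Pr\big(Z_i+d<N(W_i),\ i=1,2\big).
$$

We show that (b) forces $P_d(-1)\le P_d(0)$, and that this fails for large $d$ if $\kappa>1$.

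Fix $\varrho\in(-1,0)$ and $a>0$ with $a^2\le(1+\varrho)/2$. Adjoin a standard Gaussian sequence $X_0$ with correlation $-a$ with both $X_1$ and $X_2$. This is possible both when $X_1,X_2$ have correlation $\varrho$ and when they have correlation zero. For $\vartheta>0$ and independent standard Gaussian sequences $\xi_1,\dots,\xi_M$, put

$$
X_{2+l}=\frac{\xi_l+\vartheta X_0/M}{\sqrt{1+\vartheta^2/M^2}},\qquad l=1,\dots,M.
$$

The two resulting correlation matrices of $(X_1,\dots,X_{M+2})$ differ only in the correlation between $X_1$ and $X_2$. By (b), the probability that all $M+2$ statistics are below $c$ is no larger at $\varrho$ than at zero.

Given $X_0=(z,w)$, the last $M$ statistics are independent of each other and of $(X_1,X_2)$. Each is below $c$ with probability $\psi(\vartheta/M)$, where

$$
\psi(s)=E\,\Phi\big(N(W+sw)-sz\big)
$$

and $W$ is a standard Gaussian sequence. Here $\Phi$ and $\phi$ are the standard normal distribution function and density. Put $q=E\,\Phi(N(W))$ and $q_1=E\,\phi(N(W))$. Then $\psi(0)=q$. Also $\psi'(0)=-q_1z$, because the contribution of $w$ is odd in $W$. Since $N$ is a seminorm, $|\psi(s)-q|\le|s|(|z|+N(w))$. Consequently

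$$
\big(\psi(\vartheta/M)/q\big)^M\to e^{-\eta z},\qquad \eta=\vartheta q_1/q,
$$

with the integrable bound $\exp\{\vartheta(|z|+N(w))/q\}$.

Let $A=\{Z_i<N(W_i),\ i=1,2\}$. Dividing the inequality from (b) by $q^M$ and letting $M\to\infty$ gives

$$
E_\varrho\big[I_Ae^{-\eta Z_0}\big]\le E_0\big[I_Ae^{-\eta Z_0}\big].
$$

On both sides, the exponential tilt has mass $e^{\eta^2/2}$ and shifts the means of $Z_1,Z_2$ by $a\eta$. Since $\vartheta$ is arbitrary, $P_d(\varrho)\le P_d(0)$ for every $d>0$. The boundaries of the events are null sets, so letting $\varrho\downarrow-1$ gives $P_d(-1)\le P_d(0)$.

Now let $d\to\infty$. Keeping only a coordinate with weight $\lambda_*$ shows that

$$
P_d(-1)=\Pr\big(d+|Z|<N(W)\big)\ge\Pr(|Z|<1)\,\Phi\Big(-\frac{d+1}\kappa\Big)=\exp\Big\{-(1+o(1))\frac{d^2}{2\kappa^2}\Big\}.
$$

The function $N(w)-z$ is Lipschitz with constant $\sqrt{1+\kappa^2}$ and has a finite mean. Gaussian concentration gives

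$$
P_d(0)=\Pr\big(N(W)-Z>d\big)^2\le\exp\Big\{-(1+o(1))\frac{d^2}{1+\kappa^2}\Big\}.
$$

Hence $2\kappa^2\le1+\kappa^2$, which is (a). ∎

**Proof of Theorem 3.2.** By Assumption 2(i),

$$
\begin{aligned}
g(u,v;0)&=\gamma_0(u,v)+\sum_{h\ge1}\big[\gamma_h(u,v)+\gamma_h(v,u)\big]\\
&\ge\gamma_0(u,v)\Big(1+\sum_{h\ge1}\big[\gamma_h(v,v)+\gamma_h(u,u)\big]\Big)\\
&=\gamma_0(u,v)\,\frac{g_u(0)+g_v(0)}2\ \ge\ \gamma_0(u,v)\sqrt{g_u(0)g_v(0)}.
\end{aligned}
$$

Thus $C_0\ge\gamma_0$. Lowering the weights can only increase a positive t-statistic, so $p(c;C_0,\lambda)\le p(c;C_0,\lambda\wedge c^{-2})$. Theorem 3.1 applies to the capped weights and gives the bound. Under i.i.d. sampling, $C_0=\gamma_0$. ∎

**Proof of Proposition 3.1.** Let $Y_t$ be a function of $(y_t,x_t)$, and let $|a_t|\le1$ be deterministic. Davydov's covariance inequality gives, for a constant $B$,

$$
\operatorname{Var}\Big(\sum_ta_tY_t\Big)\le B\|Y_0\|_4^2\sum_t|a_t|^2. \tag{11}
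$$

We first remove the estimation effect. Fix $\tau$, write $e_t=y_t-x_t'\beta_0(\tau)$, and set

$$
\eta_t(\xi)=x_t\big[I\{e_t\le x_t'\xi/\sqrt T\}-I\{e_t\le0\}\big],\qquad
b_t(\xi)=\|x_t\|\,I\big\{|e_t-x_t'\xi/\sqrt T|\le\epsilon\|x_t\|/\sqrt T\big\}.
$$

For fixed $\xi$ and $\epsilon$, both tend to zero in $L^4$. Because $\sum_te^{-it\omega_{kT}}=0$, the sum $T^{-1/2}\sum_t\eta_t(\xi)e^{-it\omega_{kT}}$ has mean zero. By (11) it is $o_p(1)$.

If $\|\xi'-\xi\|\le\epsilon$, then $\|\eta_t(\xi')-\eta_t(\xi)\|\le b_t(\xi)$. The density bound and (11) give

$$
T^{-1/2}\sum_tb_t(\xi)\le2\bar f\epsilon\,E\|x_t\|^2+o_p(1).
$$

Taking a finite $\epsilon$-net and then letting $\epsilon\to0$ makes the $o_p(1)$ bound uniform over bounded sets of $\xi$. Now $\widehat z_t-z_t=-\eta_t(\widehat\xi)$ with $\widehat\xi=\sqrt T(\widehat\beta-\beta_0)=O_p(1)$. We may therefore replace $\widehat z_t$ by $z_t$ in (5).

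It remains to find the joint limit of the normalized Fourier transforms of $s_t(\tau)$ at $0,\omega_{1T},\dots,\omega_{nT}$. Orthogonality of the Fourier vectors and summability of $\gamma_h$ give the stated limiting covariances. They also show that the pseudo-covariances of the transforms at the $\omega_{kT}$ vanish in the limit.

For asymptotic normality, split any real linear combination into blocks of length $\lfloor T^{1/4}\rfloor$, separated by gaps of length $\lceil\log^2T\rceil$. The gaps are negligible by (11). Geometric $\beta$-mixing couples the blocks to independent ones with probability tending to one. The fourth moments of the normalized blocks sum to $O(T^{-1/4})$, so Lyapunov's theorem applies.

Assumption 1(ii) and the continuous mapping theorem now give (7). The limiting denominators are positive by Assumption 3. ∎

The next lemma shows that the excess correlation at frequency zero controls the departure from $\gamma_0$ at every other frequency.

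**Lemma A.2.** Under the assumptions of Theorem 3.3, for all $u,v,k$,

$$
r_k\,\big|C_{\omega_k}(u,v)-\gamma_0(u,v)\big|\le C_0(u,v)-\gamma_0(u,v).
$$

*Proof.* Write $\gamma=\gamma_0(u,v)$ and

$$
A(\omega)=g(u,v;\omega)-\gamma g_u(\omega),\qquad B(\omega)=g(u,v;\omega)-\gamma g_v(\omega).
$$

By (2), the Fourier coefficients of $B$ are nonnegative. So are those of $A$, since $\gamma_h(u,v)=\gamma_{-h}(v,u)\ge\gamma\,\gamma_h(u,u)$. Hence $|A(\omega)|\le A(0)$ and $|B(\omega)|\le B(0)$.

Let $a_\omega=\sqrt{g_u(\omega)}$ and $b_\omega=\sqrt{g_v(\omega)}$. Direct substitution gives

$$
C_\omega(u,v)-\gamma=\frac{A(\omega)}{a_\omega(a_\omega+b_\omega)}+\frac{B(\omega)}{b_\omega(a_\omega+b_\omega)}.
$$

By Assumption 3, each denominator at $\omega_k$ is at least $r_k$ times its value at zero. Taking absolute values at $\omega_k$ and using the same identity at zero proves the lemma. ∎

**Proof of Theorem 3.3.** Put $\widetilde Z(\tau)=Z(\tau)/\sqrt{g_\tau(0)}$ and

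$$
V(\tau)=c\Big(\sqrt{\mu_kr_k}\;\zeta_k(\tau)\big/\sqrt{g_\tau(\omega_k)}\Big)_{k\le n}\in\mathbb C^n=\mathbb R^{2n}.
$$

By Assumption 3, $t^\infty(\tau)>c$ implies $\widetilde Z(\tau)>\|V(\tau)\|$. Define $(Z^0,V^0)$ in the same way, with $C_0$ and every $C_{\omega_k}$ replaced by $\gamma_0$. The two families have the same law at each $\tau$.

For jointly circular complex Gaussian variables, the real $2\times2$ cross-covariance matrix represents multiplication by half the complex covariance. The difference between the cross-covariances of $V$ and $V^0$ at $(u,v)$ is therefore block diagonal, with operator norm

$$
\max_k\tfrac12c^2\mu_kr_k\,\big|C_{\omega_k}(u,v)-\gamma_0(u,v)\big|.
$$

By Lemma A.2 and $c^2\mu_k\le2$, this is at most $C_0(u,v)-\gamma_0(u,v)$. So Lemma A.1 applies.

Since $\gamma_0$ is real, the real and imaginary parts of $V^0$ are independent. Thus $cZ^0/\|V^0\|$ has the law of $t^{\gamma_0,\lambda^r}$. Ties have probability zero, and (8) follows.

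If $\gamma_h=\rho^{|h|}\gamma_0$, then (2) holds with equality and $C_\omega=\gamma_0$ for all $\omega$. Assumption 3 also holds with equality for (6). Every inequality above is then an equality. For the repeat-or-redraw chain, observations $h$ periods apart coincide with probability $\rho^{|h|}$ and are otherwise independent, which gives these correlations. ∎

**Proof of Proposition 4.1.** The limit process is symmetric in law. The first inequality follows from the portmanteau theorem, a union bound over the two signs, and Theorem 3.2 or 3.3.

For the second, note that $c^2\lambda_*\le1$ in both settings. On $\mathcal T\times\{-1,1\}$ define

$$
C'\big((u,e),(v,e')\big)=ee'\gamma_0(u,v),\qquad C\big((u,e),(v,e')\big)=I\{e=e'\}\gamma_0(u,v).
$$

Since $\gamma_0\ge0$, we have $C\ge C'$. Under $C'$, the supremum is $\sup_\tau|t^{\gamma_0,\lambda}(\tau)|$. Under $C$, it is the larger of two independent one-sided suprema, so $p(c;C,\lambda)=2p_0-p_0^2$. Theorem 3.1 completes the proof. ∎

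**Proof of Proposition 4.2.** Let $\nu_k=\mu_kr_k/\bar r$ and $\widetilde v=\sum_k\nu_k^2$. Since

$$
0\le v-\bar r^2\widetilde v\le2(1-\bar r)\max_k\mu_k,
$$

we have $\widetilde v=v+o(v+1-\bar r)$.

Let the $\zeta_k^0$ be independent circular Gaussian vectors with covariance $(\gamma_{ij})$, and put $Q_i=\sum_k\nu_k|\zeta_k^0(\tau_i)|^2$. Then

$$
EQ_i=1,\qquad \operatorname{Cov}(Q_i,Q_j)=\widetilde v\,\gamma_{ij}^2,\qquad E(Q_i-1)^4\le9\widetilde v^2.
$$

At the critical value $x/\sqrt{\bar r}$, the reference process accepts with probability

$$
E\,\Psi\big(x\sqrt{Q_1},\dots,x\sqrt{Q_m}\big)=\Psi+\frac{\widetilde v}8\Big(x^2\sum_{i,j}\gamma_{ij}^2\Psi_{ij}-x\sum_i\Psi_i\Big)+O(\widetilde v^{3/2}). \tag{12}
$$

Here $\Psi$ and its derivatives on the right are evaluated at $(x,\dots,x)$. The remainder is uniform for $x$ near $z$, because the integrand is bounded and is smooth near $Q=(1,\dots,1)$.

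The normal density $\varphi$ of $\Psi$ satisfies $\sum_j\gamma_{ij}\partial_j\varphi(y)=-y_i\varphi(y)$. Setting $y_i=z$ and integrating the other coordinates up to $z$ gives $\sum_j\gamma_{ij}\Psi_{ij}=-z\Psi_i$. Hence

$$
-z\sum_{i,j}\gamma_{ij}^2\Psi_{ij}=\Theta\sum_i\Psi_i.
$$

Setting (12) equal to $1-\alpha$ shows that the reference critical value is

$$
\frac z{\sqrt{\bar r}}\Big(1+\frac{(1+\Theta)\widetilde v}8+o(\widetilde v)\Big).
$$

This value is bounded and $\max_k\mu_k\to0$, so Theorem 3.3 applies for large $T$. Its bound is attained, so the displayed value equals $c(\mu)$. The expectation in the definition of $L$ is $1-v/8+o(v)$, by the same Taylor expansion. This proves (9).

The leading term of (9) is strictly convex in $\mu$. Its minimizer on the simplex is

$$
\mu_k=\frac2\Theta(r_k-r_*)_+,
$$

where $r_*$ makes the weights sum to one. For each $\epsilon>0$, the number of $k$ with $r_k>1-\epsilon$ is of order $T$, so $r_*\to1$. On the support of the minimizer, therefore, $1-r_k=(1+o(1))\varpi(2\pi k/T)^2$ uniformly.

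Define $n$ by $1-r_*=\varpi(2\pi n/T)^2$. The constraint on the sum forces $n\to\infty$ and

$$
1\sim\frac4{3\Theta}\,\varpi\Big(\frac{2\pi}T\Big)^2n^3.
$$

Thus $n\sim n_T$. Riemann sums give $v\sim6/(5n_T)$ and $1-\bar r\sim3\Theta/(20n_T)$, both for this minimizer and for the weights in the proposition. Substituting in (9) gives $L\sim9\Theta/(40n_T)$. ∎
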